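# Resonance between Space and Time in Double Averaging Primal-Dual Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double averaging method PD-DistIAG of Wai, Yang, Wang and Hong evaluates a policy by averaging gradients over a network of agents and over $M$ stored samples. We ask whether the two averages can work against each other. Under uniform sampling they can, on every instance, and an explicit resonance number decides when. With small constant step sizes, the method diverges exponentially if $I-W$, where $W$ is the mixing matrix, has an eigenvalue between orders $M^{-1}$ and $M^{-1/3}$. It converges linearly if the spectrum avoids this window. Improving the network can therefore destroy convergence. We trace the instability to the unmixed dual variables and give two ways to remove it. One changes only the step sizes and reduces the time constant to $O(M+\sqrt\kappa/\delta_2)$ for large $M$, where $\kappa$ is the condition number and $\delta_2$ the spectral gap.

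## 1 Introduction

In collaborative multi-agent reinforcement learning, agents observe a common trajectory, receive private rewards, and seek the value function of their average reward. Wai et al. [1] cast this task as a finite-sum saddle-point problem and proposed PD-DistIAG. The method combines gradient tracking [2], an average over space, with the stochastic average gradient (SAG) estimator [3], an average over time. Only the primal variables are mixed over the network.

The guarantee in [1] assumes that every sample is revisited within $M$ iterations. For $N$ agents and a spectral gap of order $1/N$, it uses step sizes of order $1/\max\{N^2,M^2\}$ and gives a time constant of order $\max\{MN^2,M^3\}$. The main attraction of SAG, however, is that under uniform sampling it tolerates a step size independent of $M$. This suggests a question:

*If the time average is stable for one agent, does it stay stable when the space average is added?*

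We answer it for every instance, up to constant factors. For one agent, a step size independent of $M$ works. On a network the same step size can fail, and the networks that fail are those of intermediate connectivity.

**Related Work** Du et al. [4] introduced the step-size ratio used in [1], showed that it makes the batch iteration matrix diagonalizable with real spectrum, and analyzed unbiased variance reduction for one agent. For the biased SAG estimator on cocoercive operators, Morin and Giselsson [5] obtain step sizes of order $1/M$ and report experiments indicating tightness.

Later linearly convergent methods for decentralized policy evaluation [6, 7] impose consensus on both variables. The SAG-based guarantee in [7] has a step size inversely cubic in the revisit time. Unbiased estimators give good complexity bounds for decentralized strongly convex and strongly monotone problems [8, 9]. Exact rates for batch gradient tracking were obtained in [10] through eigenmode transfer functions, which we also use. We know of no earlier result showing that a symmetric network destabilizes a convergent SAG iteration within a bounded spectral window.

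The mechanism is a *dissipation-induced instability*, familiar in mechanics from Ziegler's paradox [11, 12]. It differs from the failure of momentum on bilinear games [13], since our single-agent spectrum is real. Our proof borrows the shifted indefinite form of Liesen and Parlett [14] and the mean-square small-gain idea of Willems and Blankenship [15].

**Contribution** (i) We give conditions for convergence and for divergence that match up to constants on every instance. (ii) We show that SAG admits step sizes independent of $M$ on this saddle-point problem, and that PD-DistIAG can be tuned so that the costs of its two averages add. (iii) We show that mixing the dual variables removes the instability.

**Organization** §2 states the problem, §3 presents the main results, and §4 works out examples. The remaining proofs are in the appendices.

**Notation** We write $\|\cdot\|$ for the Euclidean and spectral norms. The letter $K$ denotes positive constants that depend only on the *conditioning parameters* of §2, and may change between occurrences. We write $a\lesssim b$ for $a\le Kb$, and $a\asymp b$ for a two-sided bound.

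## 2 Problem Formulation

**Policy Evaluation** Let $\phi_1,\dots,\phi_{M+1}\in\mathbb R^d$ be the features along a trajectory, $\gamma$ the discount factor, and $\mathcal R_{i,j}$ the reward of agent $i$ at step $j$. Put
$$A_j=\phi_j(\phi_j-\gamma\phi_{j+1})^\top,\qquad C_j=\phi_j\phi_j^\top,\qquad b_{i,j}=\mathcal R_{i,j}\phi_j,$$
and let $A,C,b_i$ be their averages over $j$. As in [1], we assume that $A$ is invertible and $C\succ0$. With a regularizer $\rho\ge0$, minimizing the empirical mean squared projected Bellman error amounts to
$$\min_\theta\max_{w_1,\dots,w_N}\frac1{NM}\sum_{i,j}J_{i,j}(\theta,w_i),\qquad J_{i,j}(\theta,w)=w^\top(A_j\theta-b_{i,j})-\tfrac12w^\top C_jw+\tfrac\rho2\|\theta\|^2. \tag{1}$$
Denote the saddle point by $(\theta^\star,\{w_i^\star\})$. The Hessian $H_j$ of $J_{i,j}$ does not depend on $i$. Let $H$ be the average of the $H_j$.

**Conditioning** Let $c_-\le c_+$ be the extreme eigenvalues of $C$, and $\mu\le L$ those of $A^\top C^{-1}A$. Then $\mu C\preceq AA^\top\preceq LC$. The conditioning parameters are $c_\pm,\mu,L,\rho$ and $\bar H=\max_j\|H_j\|$. In particular, $K$ does not depend on $M$, $N$, $d$, the network or the step sizes. Set
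$$\mu_\rho=\rho+\mu,\qquad L_\rho=\rho+L,\qquad \kappa=L_\rho/\mu_\rho,\qquad \beta_0=8L_\rho/c_-.$$
The number $\beta_0$ is the ratio of dual to primal step size prescribed in [1, 4].

## 3 Double Averaging and Its Network Modes

**The Method** Agent $i$ stores vectors $y_{i,1},\dots,y_{i,M}$, initially zero, and starts with $s_i^0=d_i^0=0$ and arbitrary $(\theta_i^1,w_i^1)$. At iteration $t$ the agents draw a common index $j_t$. Agent $i$ computes
$$(\Delta_i^\theta,\Delta_i^w)=\tfrac1M\big[\nabla J_{i,j_t}(\theta_i^t,w_i^t)-y_{i,j_t}^{t-1}\big],$$
overwrites $y_{i,j_t}$ with the new gradient, and sets
$$\begin{aligned}s_i^t&=\textstyle\sum_lW_{il}s_l^{t-1}+\Delta_i^\theta,&\theta_i^{t+1}&=\textstyle\sum_lW_{il}\theta_l^t-\gamma_1s_i^t,\\ d_i^t&=d_i^{t-1}+\Delta_i^w,&w_i^{t+1}&=w_i^t+\gamma_2d_i^t.\end{aligned}\tag{2}$$
This is Algorithm 1 of [1]. We make three assumptions throughout.

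**A1.** The indices $j_t$ are independent and uniform on $\{1,\dots,M\}$, and $M\ge3$.

**A2.** $W$ is symmetric and doubly stochastic, and $I-W$ has eigenvalues $0=\delta_1<\delta_2\le\dots\le\delta_N\le1$.

**A3.** The ratio $\beta=\gamma_2/\gamma_1$ is at least $\beta_0$.

**Network Modes** Let $U$ be an orthogonal matrix of eigenvectors of $W$. Fix $k$, and write $\delta=\delta_k$, $\lambda=1-\delta$, $\epsilon=1/M$ and $m=1-\epsilon$. The errors in mode $k$ are
$$x^t=(\theta^t,w^t)=\sum_iU_{ik}(\theta_i^t-\theta^\star,\,w_i^t-w_i^\star),\qquad y_j^t=\sum_iU_{ik}\big(y_{i,j}^t-\nabla J_{i,j}(\theta^\star,w_i^\star)\big).$$
Put $\bar y^t=(g^t,d^t)=\epsilon\sum_jy_j^t$. The optimality conditions give $d^t=\sum_iU_{ik}d_i^t$, and $g^0=0$ when $k=1$. Define
$$q(z)=\frac{(z-1)(z-m)}{\gamma_2\epsilon z},\qquad p(z)=\beta q(z)\Big(\frac{z-\lambda}{z-1}\Big)^2,\qquad T(z)=\begin{pmatrix}(p+\rho)I&A^\top\\A&-qI-C\end{pmatrix}.$$

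**Lemma 1.** *The vectors $\xi^t=H_{j_t}x^t-y_{j_t}^{t-1}-(Hx^t-\bar y^{t-1})$ are martingale differences. For large $|z|$, the series $\hat x=\sum_{t\ge1}x^tz^{-t}$ and $\hat\xi=\sum_{t\ge1}\xi^tz^{-t}$ satisfy*
$$T\hat x=f_0-\hat\xi,\qquad f_0(z)=\Big(\frac{p\,\theta^1}{z-\lambda}+\frac{g^0}{z-1},\ -\frac{q\,w^1}{z-1}\Big).\tag{3}$$

**Proof.** Both $x^t$ and $y^{t-1}_j$ are determined before $j_t$ is drawn, which gives the first claim. With $s^t=\sum_iU_{ik}s_i^t$, the updates become
$$\begin{aligned}\bar y^t&=m\bar y^{t-1}+\epsilon(Hx^t+\xi^t),& s^t&=\lambda s^{t-1}+g^t-g^{t-1},\\ \theta^{t+1}&=\lambda\theta^t-\gamma_1s^t,& w^{t+1}&=w^t+\gamma_2d^t.\end{aligned}\tag{4}$$
Write $H\hat x+\hat\xi=(a_1,a_2)$. Since $s^0=d^0=0$, summing the first line gives
$$\hat s=\frac{\epsilon z\,[(z-1)a_1-g^0]}{(z-\lambda)(z-m)},\qquad \hat d=\frac{\epsilon z\,a_2}{z-m}.$$
Substitute these into $(z-\lambda)\hat\theta=\theta^1-\gamma_1\hat s$ and $(z-1)\hat w=w^1+\gamma_2\hat d$. **Q.E.D.**

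The following picture is not used in the proofs. The time average acts as momentum $1-1/M$, so $\theta$ and $w$ are coupled oscillators with weak friction. Because one descends and the other ascends, their natural energy is indefinite, and oscillations dominated by $w$ have negative energy. The space average adds friction to $\theta$ alone. This drains energy, and so it makes the negative-energy oscillations grow.

### 3.1 Convergence Analysis

Define the *resonance function* and its two extreme values by
$$R(\delta,c)=\frac{M\gamma_1\gamma_2\,c\,\delta}{(\gamma_2c+M\delta^2)^2},\qquad R_+=L\max_k\max_cR(\delta_k,c),\qquad R_-=\mu\max_k\min_cR(\delta_k,c),$$
where $c$ ranges over $[c_-,c_+]$. Since $|\partial\log R/\partial\log c|\le1$, we have $R_-\le R_+\le\frac{Lc_+}{\mu c_-}R_-$. Let
$$\sigma=\frac1{200}\min\Big\{\frac1M,\ \gamma_1\mu_\rho,\ \frac{\delta_2^2}{\gamma_1L_\rho}\Big\},\tag{5}$$
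omitting the last entry if $N=1$. Finally, put
$$\mathcal E(t)=\sum_i\big(\|\theta_i^t-\theta^\star\|^2+\|w_i^t-w_i^\star\|^2\big),\qquad \mathcal E_0=\mathcal E(1)+\frac1M\sum_{i,j}\|\nabla J_{i,j}(\theta^\star,w_i^\star)\|^2.$$

**Theorem 1.** *There is $\bar\gamma>0$, depending only on the conditioning parameters, such that the following hold.*

*(a) If $\gamma_2\le\bar\gamma$ and $R_+\le1/16$, then for all $t\ge1$,*
$$\mathbb E\,\mathcal E(t)\le K\sigma^{-8}e^{-\sigma t}\,\mathcal E_0.\tag{6}$$

*(b) If $\gamma_2\le1/c_+$ and $R_-\ge4$, then for every initial point outside a proper affine subspace,*
$$\limsup_{t\to\infty}\ \max_{i,l}\big\|\mathbb E[\theta_i^t-\theta_l^t]\big\|^{2/t}\ \ge\ 1+\frac{R_-}{4M}.$$
*If $C$ is a multiple of the identity, (b) holds with $R_+$ in place of $R_-$.*

For whitened features the two conditions thus differ by the absolute factor 64. Maximizing over $\delta$ gives
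$$R(\delta,c)\le\tfrac{3\sqrt3}{16}\,\gamma_1\sqrt{M/(\gamma_2c)}.\tag{7}$$
Resonance needs both averages. If $N=1$, then $R_+=0$ for every $M$. If $M\gamma_2c_-\le2$, then (7) gives $R_+\le1/16$ on every network. Substituting into (5) and (7) also gives a safe tuning.

**Corollary 1.** *Take $\gamma_2=\bar\gamma$ and*
$$\gamma_1=\min\Big\{\frac{\bar\gamma}{\beta_0},\ \frac1{6L}\sqrt{\frac{\bar\gamma c_-}M},\ \frac{\delta_2}{\sqrt{\mu_\rho L_\rho}}\Big\}.$$
*Then (6) holds on every network, and $1/\sigma=O(M+\sqrt\kappa/\delta_2+K)$ with an absolute constant in the $O(\cdot)$.*

For a gap of order $1/N$ and fixed conditioning, the time constant is $O(M+N)$. The factor $M^{-1/2}$ is necessary for stability on all networks. Indeed, if $\gamma_1\ge K\sqrt{\gamma_2/M}$ with $K$ large, two agents with $\delta_2=\sqrt{\gamma_2c_-/M}$ have $R_-\ge4$.

**Proof Sketch** The matrix $T(z)$ can be nearly singular only in a primal zone and a dual zone. For (b), we locate a singular point in the dual zone and derive an exact identity for its modulus. For (a), we show that an indefinite form is positive in the primal zone and negative in the dual zone. Multiplying it by $0.6c_-+\operatorname{Re}q$ corrects the sign, and a contour identity evaluates the resulting integral. This bounds the total squared response to a unit of sampling noise by $K\gamma_2$, uniformly in $M$ and $d$.

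**Remark** Part (b) does not contradict [1], which assumes a different sampling rule and much smaller steps. It concerns the mean, and hence every moment of order at least one. We do not prove almost sure divergence, but Proposition 1(ii) below shows that the growth is not caused only by rare events.

**Extension** The next result identifies the unmixed duals as the cause. Replace the second line of (2) by
$$d_i^t=\textstyle\sum_lW_{il}d_l^{t-1}+\Delta_i^w,\qquad w_i^{t+1}=\sum_lW_{il}w_l^t+\gamma_2d_i^t.$$

**Theorem 2.** *Let $\beta=\beta_0$ and $\gamma_2\le\bar\gamma$, decreasing $\bar\gamma$ if necessary. On every network, the modified method satisfies (6) with each $w_i^\star$ replaced by $\frac1N\sum_lw_l^\star$ and with $\sigma\asymp\min\{1/M,\gamma_1,\delta_2^2/\gamma_1\}$.*

## 4 Examples

**The Unstable Window** With the prescribed ratio $\beta=\beta_0$,
$$R_\pm\asymp\max_{k\ge2}\ \min\Big\{M\delta_k,\ \frac{\gamma_2^2}{M\delta_k^3}\Big\}.\tag{8}$$
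So, for $\gamma_2\le\bar\gamma$ and $K$ large, the method diverges if some $\delta_k$ lies in $[K/M,(\gamma_2^2/(KM))^{1/3}]$. It converges if none lies in $[1/(KM),(K\gamma_2^2/M)^{1/3}]$. For fixed steps and large $M$, two agents converge with gap $M^{-2}$, diverge with gap $M^{-1/2}$, and converge with gap $M^{-1/4}$.

**The Ring** On the lazy ring, $I-W$ has eigenvalues $\sin^2(\pi k/N)$. For $\beta=\beta_0$ and within $(0,\bar\gamma]$, convergence gives way to divergence at
$$\gamma_2\asymp\max\{1/M,\ \sqrt M/N^3\}.$$
Below a small multiple of this value, (7) or (8) gives $R_+\le1/16$. Above a large multiple, the endpoints of the unstable window have ratio at least 4, and the upper one lies in $[\delta_2,3/4]$. Consecutive nonzero eigenvalues have ratio at most 4 and the largest is at least $3/4$, so the window contains one. A constant step size therefore survives only up to order $M^{1/6}$ agents.

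**Large Samples** The upper edge of the window has an exact constant, and inside the window typical runs blow up long before one pass over the data.

**Proposition 1.** *Let $M\to\infty$ with $A,C,b_i,\rho,\gamma_1$ and $\gamma_2\le1/c_+$ fixed, and with $\bar H$ and $\max\|b_{i,j}\|$ bounded.*

*(i) Suppose that $C$ has distinct eigenvalues, and let $\alpha$ be the maximum of $\|A^\top w\|^2$ over its unit eigenvectors. Let $M\delta_2^3\to\ell\in(0,\infty)$. For large $M$, the mean iterates converge to the solution if $\ell>2\gamma_1\gamma_2\alpha$. They diverge from almost every initial point if $\ell<2\gamma_1\gamma_2\alpha$.*

*(ii) Let $N=2$ and $\delta_2=\ell/\sqrt M$ with $\ell>0$. For almost every fixed initial point and every $B>0$, there is $t_*$ such that $\mathbb P(\|\theta_1^t-\theta_2^t\|>B)\to1$ at $t=\lceil t_*\sqrt M\rceil$.*

**Conclusion** Under uniform sampling, the stability of double averaging depends on the whole spectrum of the network and is not monotone in the gap. The resonance disappears if the primal step is of order $\sqrt{\gamma_2/M}$ with a small constant, or if the dual variables are mixed as well.

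## A Proof of Theorem 1

**Notation** We work in one mode. Put
$$v=z-1,\quad u=|v|,\quad n=1+\delta/v,\quad P=p+\rho,\quad m'=\lambda^2m,\quad r=1-\sigma,$$
so that $p=\beta qn^2$. Partial fractions give
$$\gamma_1\epsilon\,p=\delta^2+\epsilon\delta(1+\lambda)+(1-m')v+\frac{m'v^2}z+\frac{\epsilon\delta^2}v,\qquad \gamma_2\epsilon\,q=\epsilon v+\frac{mv^2}z.\tag{A.1}$$
With $\Lambda=m(1-\lambda^2)-\epsilon\delta^2|z|^2/u^2$, it follows that
$$\operatorname{Im}q=\frac{(|z|^2-m)\operatorname{Im}z}{\gamma_2\epsilon|z|^2},\qquad \operatorname{Im}p=\frac{(|z|^2-m+\Lambda)\operatorname{Im}z}{\gamma_1\epsilon|z|^2}.\tag{A.2}$$
If $T(z)(\theta,w)=(f_1,f_2)$ and $P\ne0$, then
$$\theta=(f_1-A^\top w)/P,\qquad (qI+C+AA^\top/P)\,w=Af_1/P-f_2.\tag{A.3}$$

**Convergence** Take $\bar\gamma\le10^{-3}/c_+$ and expand $T^{-1}=\sum_{t\ge1}\Gamma_tz^{-t}$. Lemma 4 in §A.1 shows that $T^{-1}f_0$ is analytic on $|z|\ge r$, and that for every real vector $f$,
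$$\sum_tr^{-2t}\|\Gamma_tf\|^2\le K\gamma_2\|f\|^2.\tag{A.4}$$
Let $r_1=1-\sigma/2$ and $Y^t=\epsilon\sum_j\mathbb E\|y_j^t\|^2$. On $|z|=r_1$, (A.4) gives $\|T^{-1}\|\lesssim1/\sigma$. Moreover $\|f_0\|^2\lesssim\sigma^{-6}(\|x^1\|^2+Y^0)$ there, because $u,\epsilon,\gamma_1,\gamma_2\gtrsim\sigma$. By Parseval's identity,
$$S:=\sum_tr_1^{-2t}\|\mathbb Ex^t\|^2\lesssim\sigma^{-8}(\|x^1\|^2+Y^0).$$

Lemma 1 gives $x^t=\mathbb Ex^t-\sum_{l<t}\Gamma_{t-l}\xi^l$, and these summands are orthogonal in $L^2$. We also have
$$\mathbb E\|\xi^t\|^2\le2\bar H^2\mathbb E\|x^t\|^2+2Y^{t-1},\qquad Y^t\le mY^{t-1}+\epsilon\bar H^2\mathbb E\|x^t\|^2.$$
Put $S_t=\sum_{l\le t}r_1^{-2l}\mathbb E\|x^l\|^2$. Since $r_1^2-m\ge\epsilon/2$, the second inequality yields $\sum_{l\le t}r_1^{-2l}Y^{l-1}\le2MY^0+2\bar H^2S_t$. Hence, by (A.4),
$$S_t\le S+K\gamma_2\,(6\bar H^2S_t+4MY^0).$$
Choose $\bar\gamma$ so that $6K\bar\gamma\bar H^2\le1/2$. Then $S_t\lesssim\sigma^{-8}(\|x^1\|^2+Y^0)$ for every $t$. Since $r_1^{2t}\le e^{-\sigma t}$, summing over the modes proves (a).

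**Divergence** Choose a mode with $\mu R(\delta,c)\ge R_-\ge4$ for all $c\in[c_-,c_+]$. By A3, $\gamma_1\mu\le\gamma_2c_-/8$. Dropping either term in the denominator of $R(\delta,c_-)$ gives $4\le M\delta/8$ and $4\le(\gamma_2c_-)^2/(8M\delta^3)$. Thus
$$32\epsilon\le\delta\le\gamma_2c_-/32\le1/32.\tag{A.5}$$

*Step 1: localization.* Define the compact sets
$$\mathcal B=\bigcup_{c\in[c_-,c_+]}\{\zeta:|\zeta+c|\le c/3\},\qquad \Omega=\{z:q(z)\in\mathcal B\}.$$
For $z\in\Omega$ let $\tau=\gamma_2\epsilon q$. By (A.5), $682\epsilon^2\le|\tau|\le1/768$, so $|\tau-\epsilon|\le0.075|\tau|^{1/2}$. The definition of $q$ gives
$$v=\tfrac12(\tau-\epsilon)\pm\sqrt{\tau+\tfrac14(\tau-\epsilon)^2},$$
so $v$ is within $0.04|\tau|^{1/2}$ of a square root of $\tau$. As $|\arg(-\tau)|\le\arcsin\frac13$, that root has real part at most $0.17|\tau|^{1/2}$ in modulus. Therefore
$$u^2\ge0.92\gamma_2\epsilon|q|,\qquad u\le0.04,\qquad |\operatorname{Re}v|\le0.22u.$$
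In particular $z$ is not real. From $|n|^2=1+2\delta\operatorname{Re}v/u^2+\delta^2/u^2$ we obtain
$$0.95\le|n|^2\le1.33\big(1+M\delta^2/(\gamma_2|q|)\big).$$
Since $\beta|q|\ge\frac{16}3L_\rho$, it follows that $|p|\ge5L_\rho$, $|P|\ge5L$ and $0.8|p|\le|P|\le1.2|p|$.

*Step 2: a singular point exists.* For $\vartheta\in[0,1]$, suppose that $qI+C+\vartheta AA^\top/P$ has a unit null vector $w$ at some $z\in\Omega$. Put $c=w^*Cw$ and $a=\|A^\top w\|^2\in[\mu c,Lc]$. Then $q+c+\vartheta a/P=0$, so $|q+c|\le c/5$ and $z$ is interior to $\Omega$. By Hurwitz's theorem, the number of zeros of the determinant in $\Omega$ does not depend on $\vartheta$. It is positive at $\vartheta=0$. Hence $T$ is singular at some $z_0\in\Omega$.

*Step 3: its modulus.* Take imaginary parts in $q+c+a/P=0$ and use (A.2). This gives the exact identity
$$(1-\eta)(|z_0|^2-m)=\eta\Lambda,\qquad \eta=\beta a/|P|^2.\tag{A.6}$$
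Step 1, the bounds $0.8c\le|q|\le1.2c$, and (A.5) give
$$\eta\le\frac{\beta Lc}{5L\cdot0.8\cdot0.95\cdot0.8\,\beta c}<1,\qquad \eta\ge\frac{\mu c\,\gamma_1\gamma_2}{1.2^4\cdot1.33^2(\gamma_2c+M\delta^2)^2}\ge\frac{R_-}{3.7M\delta},$$
$$\frac\Lambda\delta\ge m(2-\delta)-\frac{1.5\,\delta}{\gamma_2c}\ge1.9.$$
Thus $|z_0|^2\ge m+R_-/(2M)\ge1+R_-/(4M)$. If $C=cI$, run Steps 2 and 3 on the top eigenvector of $AA^\top$. Then $a=Lc$, and $R_+$ replaces $R_-$.

*Step 4: the initial point excites it.* Suppose that $\limsup\|\mathbb E\theta^t\|^{1/t}<|z_0|$. The matrix $qI+C$ is invertible for $|z|>1$, because $z^2-(1+m-\gamma_2\epsilon c)z+m$ has both roots in the unit disc. By the second block of (3), $\mathbb E\hat w$ extends analytically to $z_0$ along with $\mathbb E\hat\theta$. So $T\,\mathbb E\hat x=f_0$ holds at $z_0$.

Let $x_0$ be a null vector of $T(z_0)$. Its dual block is nonzero by (A.3). Since $T=T^\top$, we get $x_0^\top f_0(z_0)=0$. As $q(z_0)\ne0$, this is a nontrivial affine condition on the initial point. Finally, $\theta^t$ is a linear combination of the differences $\theta_i^t-\theta_l^t$, since $k\ge2$. This proves (b). **Q.E.D.**

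### A.1 Three Lemmas on the Transfer Matrix

In this section $\gamma_2c_+\le M/1000$, $|z|\ge r$ and $z\ne1$. We have $\sigma\le\epsilon/200$. If $\delta>0$, the geometric mean of the last two entries in (5) also gives $\sigma\le\delta/200$. In particular $|z|^2-m\ge0.99\epsilon$. Define
$$\chi=\beta\Big(1+\frac\Lambda{|z|^2-m}\Big),$$
so that $\operatorname{Im}p=\chi\operatorname{Im}q$ by (A.2).

**Lemma 2.**

*(i) For $a\in\{\epsilon,\delta\}$, $|v+a|^2\ge\frac16(u^2+a^2)$. If $u\le0.1$, the factor $\frac16$ can be replaced by $0.94$.*

*(ii) If $|q|<3c_+$, then $u\le0.1$. If $|q|\ge c_-/2$, then $|p|\ge3.76L_\rho$.*

*(iii) Let $u\le0.1$, and suppose that $z$ is real or $\chi<\beta$. If $|\arg\zeta|\le\pi/6$ and $\frac23\mu_\rho\le|\zeta|\le2L_\rho$, then $|p+\zeta|\ge|p|/2$, and hence $|p+\zeta|\gtrsim1+|p|$.*

**Proof.** (i) We have $|v+a|\ge|z|-(1-a)\ge0.99a$ for $a>0$, and so $u\le2.02|v+a|$. This gives the first bound. For the second, use
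$$|v+a|^2=(1-a)u^2+a^2+a(|z|^2-1)\ge(1-a)u^2+0.99a^2$$
and $au^2\le\frac u2(u^2+a^2)$.

(ii) If $u>0.1$, then $|q|\ge u^2/(\sqrt6\,\gamma_2\epsilon(1+u))\ge3c_+$, and $|p|\ge\beta|q|/6\ge4L_\rho$. If $u\le0.1$ and $|q|\ge c_-/2$, then $|p|\ge0.94\beta|q|\ge3.76L_\rho$.

(iii) If $z>1$ is real, then $p\ge0$ and the claim is clear. If $z\in[r,1)$ and $\delta=0$, then $|p|\le\sigma/\gamma_1\le|\zeta|/2$, which suffices.

For $\delta>0$, the condition $\chi<\beta$ means $m(1+\lambda)u^2<\epsilon\delta|z|^2$. This holds on $[r,1)$, so it is the only remaining case. It implies $(1+\lambda)u^2\le1.82\epsilon\delta$. Insert $\operatorname{Re}v\ge-\sigma-u^2/2$ into (A.1):
$$\gamma_1\epsilon\operatorname{Re}p\ge\Big(1-\frac\epsilon2\Big)\delta^2+\epsilon\delta-(1-m')\sigma-\frac{1+m'}{2r}u^2-\frac{\epsilon\delta^2\sigma}{u^2}\ge-\frac{\epsilon\delta^2\sigma}{u^2}.$$
Here we used $m'\le\lambda$ and $(1-m')\sigma\le(2\delta+\epsilon)\sigma\le0.015\epsilon\delta$. Also $|p|\ge0.99^3\delta^2/(1.1\gamma_1u)$. Consequently
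$$\operatorname{Re}\frac1p\ge-\frac{1.3\,\sigma\gamma_1}{\delta^2}\ge-\frac1{150L_\rho},\qquad |p+\zeta|=|p||\zeta|\Big|\frac1p+\frac1\zeta\Big|\ge|p|\Big(\cos\frac\pi6-\frac1{75}\Big)\ge\frac{|p|}2.$$
The last assertion follows from $|\zeta|\le3|p+\zeta|$. **Q.E.D.**

Call $z$ *primal* if it is nonreal, $|q|\le c_-/2$ and $\chi\ge\beta$. Call it *dual* if $q\in\mathcal B$, and *regular* if it is neither. Real points are regular: $q>0$ for $z>1$, $|q|\le\sigma/\gamma_2<c_-/2$ on $[r,1)$, and $|q|\ge3c_+$ for $z\le-r$.

**Lemma 3.** *Let $T(z)x=f$ with $x=(\theta,w)$, and put $Q=\chi\|\theta\|^2-\|w\|^2$.*

*(i) If $z$ is regular, then $\|\theta\|\lesssim\|f\|/(1+|p|)$ and $\|w\|\lesssim\|f\|/(1+|q|)$.*

*(ii) If $z$ is primal, then $Q\ge\|x\|^2/K-K\|f\|^2$.*

*(iii) If $z$ is dual and $L\max_cR(\delta,c)\le1/16$, then $-Q\ge\|x\|^2/K-K\|f\|^2$.*

**Proof.** (i) First let $|q|>c_-/2$. Lemma 2(ii) gives $L/|P|\le0.27$ and $|P|\gtrsim1+|p|$. For $w\ne0$, put $c=w^*Cw/\|w\|^2$. Pairing (A.3) with $w$ gives
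$$(|q+c|-0.27c)\,\|w\|\lesssim\|f\|.$$
Since $|q+c|>c/3$, the bracket is $\gtrsim1+|q|$. The bound on $\theta$ follows from (A.3).

Now let $|q|\le c_-/2$. Substitute $w=(qI+C)^{-1}(A\theta-f_2)$ into the first equation and pair with $\theta$. In an eigenbasis of $C$, with eigenvalues $c_l$, this gives
$$|p+\zeta|\,\|\theta\|\lesssim\|f\|,\qquad \zeta=\rho+\sum_l\frac{a_l}{1+q/c_l},\qquad a_l\ge0,\quad\mu\le\sum_la_l\le L.$$
Each $1/(1+q/c_l)$ lies in the disc with diameter $[\frac23,2]$. So Lemma 2(iii) applies and bounds $\theta$, and then $\|w\|\lesssim\|f\|$.

(ii) We have $\|(qI+C)^{-1}A\theta\|^2\le(4L/c_-)\|\theta\|^2\le\frac\beta2\|\theta\|^2$. Hence $\|w\|^2\le\frac34\beta\|\theta\|^2+K\|f\|^2$. The claim follows from $\chi\ge\beta\ge\beta_0$.

(iii) Here $u\le0.1$ and $\beta|q|\ge\frac{16}3L_\rho$. Thus $|p|\ge5L_\rho$ and $|P|-L\ge0.8|p|$. Pairing (A.3) with $w$ and using $AA^\top\preceq LC$ gives
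$$(1-L/|P|)\,\|A^\top w\|^2\le L|q|\|w\|^2+K\|f\|\|w\|.$$
By (A.3), Young's inequality and $0.8^{-2}<1.6$,
$$\|\theta\|^2\le\big(1.6L|q|\|w\|^2+K\|f\|^2\big)/|p|^2.$$

Next, $\chi\le\bar\chi:=\beta(1+2.03M\delta)$. Lemma 2(i) gives $|n|^2\ge0.94(1+\delta^2/u^2)$ and $|q|\ge0.88u^2/(\gamma_2\epsilon)$. So also $|n|^2\ge0.82(1+M\delta^2/(\gamma_2|q|))$. Since $|q|$ is within a factor $3/2$ of $[c_-,c_+]$, we have $LR(\delta,|q|)\le3/32$. Therefore
$$\frac{\bar\chi L|q|}{|p|^2}=\frac{L(1+2.03M\delta)}{\beta|q||n|^4}\le\frac3{16\cdot0.94^2}+\frac{2.03}{0.82^2}\,LR(\delta,|q|)\le\frac12.$$
Thus $\bar\chi\|\theta\|^2\le0.8\|w\|^2+K\|f\|^2$. As $\bar\chi\ge\beta_0$, the claim follows. **Q.E.D.**

**Lemma 4.** *If $L\max_cR(\delta,c)\le1/16$, then $T^{-1}$ and $T^{-1}f_0$ are analytic on $|z|\ge r$, and (A.4) holds.*

**Proof.** *Analyticity.* Since $H$ is real and symmetric, $Tx=f$ implies
$$\operatorname{Im}(x^*f)=Q\operatorname{Im}q.\tag{A.7}$$
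A null vector at a nonreal point therefore has $Q=0$. Lemma 3 with $f=0$ now shows that $T(z)$ is invertible.

It remains to consider $z=1$. If $\delta=0$, then $T(1)=H$ is invertible and $f_0$ is analytic there. If $\delta>0$, nearby points are regular and $|p|\to\infty$. So $T^{-1}$ has a removable singularity, and its first block row vanishes at $1$. By symmetry so does its first block column, which cancels the simple pole of $f_0$.

*A contour identity.* Let $\langle\cdot\rangle$ denote the mean over $z=re^{i\omega}$, $|\omega|\le\pi$. Let $\Phi=\sum_{l\ge0}\Phi_lz^{-l}$ have real coefficients and be analytic on $|z|\ge r$. The mean of $\sin l\omega/\sin\omega$ is $1$ for odd $l$ and $0$ for even $l$. Hence (A.2) gives
$$\Big\langle-\frac{\operatorname{Im}\Phi}{\operatorname{Im}q}\Big\rangle=\frac{\gamma_2\epsilon r}{r^2-m}\cdot\frac{\Phi(r)-\Phi(-r)}2.\tag{A.8}$$
For real $f$, take $x=T^{-1}f$, $F=f^\top x$, $\nu=0.6c_-$ and $\Phi=(q+\nu)F$. By (A.7), the integrand is $(\nu+\operatorname{Re}q)Q-\operatorname{Re}F$, and $\langle F\rangle=F(\infty)=0$. Lemma 3(i) and $|p|\ge\beta|q|/6$ give $|\Phi(\pm r)|\lesssim\|f\|^2$. Thus
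$$\langle(\nu+\operatorname{Re}q)\,Q\rangle\le K\gamma_2\|f\|^2.\tag{A.9}$$

*Comparison with $\|x\|^2$.* The factor $\nu+\operatorname{Re}q$ is at least $c_-/10$ at primal points and at most $-c_-/15$ at dual points. At both, $|q|\lesssim1$. Everywhere on the circle, (A.1) and the definition of $\chi$ give
$$|\operatorname{Re}q|\lesssim1+\frac{u^2}{\gamma_2\epsilon},\qquad|\chi|\lesssim\beta\Big(1+M\delta+\frac{\delta^2}{u^2}\Big).$$
So Lemma 3 implies, in all three zones,
$$\|x\|^2/K\le(\nu+\operatorname{Re}q)\,Q+K\psi\|f\|^2,\tag{A.10}$$
where
$$\psi=\Big(1+\frac{u^2}{\gamma_2\epsilon}\Big)\Big[\frac{\beta(1+M\delta+\delta^2/u^2)}{(1+|p|)^2}+\frac1{(1+|q|)^2}\Big].$$

*The error term.* Put $V_a=u^2+a^2$. Lemma 2(i) gives $|q|\gtrsim u\sqrt{V_\epsilon}/(\gamma_2\epsilon)$ and $|p|\gtrsim V_\delta\sqrt{V_\epsilon}/(\gamma_1\epsilon u)$. Using $\sqrt{V_\epsilon}\ge\max\{u,\epsilon\}$, the square bracket in $\psi$ is at most a constant times
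$$\frac\beta{(1+u/\gamma_1)^2}+\frac{\gamma_2\delta}{V_\delta}+\frac{\beta\delta^2}{(u+\delta^2/\gamma_1)^2}+\frac1{(1+u/\gamma_2)^2}.$$
For the second term we used $(1+|p|)^2\ge|p|$. Dropping the ones in its denominators, the bracket times $u^2/(\gamma_2\epsilon)$ is at most a constant times
$$\frac{\gamma_1\delta}{V_\delta}+\frac{(\gamma_1+\gamma_2)\epsilon}{V_\epsilon}.$$
Each of these six functions is nonincreasing in $u$ and has integral $\lesssim\gamma_2$ over $(0,\infty)$. Since $u\ge|\omega|/2$, we get $\langle\psi\rangle\lesssim\gamma_2$.

Now (A.9) and (A.10) give $\langle\|x\|^2\rangle\lesssim\gamma_2\|f\|^2$, which is (A.4) by Parseval's identity. **Q.E.D.**

## B Additional Proofs

**Proof of Theorem 2.** The dual update is now the primal update with $-\gamma_2$ in place of $\gamma_1$. So Lemma 1 holds with $T=H+\operatorname{diag}(pI,-pI/\beta)$, and the second block of $f_0$ has the same form as the first. Up to fixed diagonal factors, $T$ equals $pI+G$, where
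$$G=\begin{pmatrix}\rho I&\sqrt\beta A^\top\\-\sqrt\beta A&\beta C\end{pmatrix}.$$
As in [4, 14], $G$ has real spectrum. Indeed, $\Sigma=\operatorname{diag}(I,-I)(4L_\rho I-G)$ and $\Sigma G$ are symmetric. The lower block of $\Sigma$ is $\succeq\beta C/2$ and its Schur complement is $\succeq2L_\rho I$, so $\Sigma\asymp I$. Thus $G$ is diagonalized over $\mathbb R$ by a matrix of condition number $\lesssim1$. Since $G+G^\top\succeq0$ and $\|G^{\pm1}\|\lesssim1$, its extreme eigenvalues $g_\pm$ are positive and $\asymp1$.

Replace $(\mu_\rho,L_\rho)$ by $(g_-,g_+)$ in (5) and in Lemma 2(iii). The proofs of Lemma 2(i) and (iii) are unchanged. For small $\bar\gamma$, $u>0.1$ implies $|p|\ge2g_+$. Hence, for each eigenvalue $g$, we have $|p+g|\gtrsim1+|p|$ whenever $z$ is real or $\chi<\beta$. At all other points $\operatorname{Im}p\ne0$.

So $\Phi=1/(p+g)$ is analytic on $|z|\ge r$, and (A.8) gives $\langle\chi|\Phi|^2\rangle\le K\gamma_2$. Pointwise, $\beta|\Phi|^2\le\chi|\Phi|^2+K\psi$. Therefore $\langle|\Phi|^2\rangle\lesssim\gamma_2$, which yields (A.4). If $\delta>0$, then $\Phi(1)=0$ cancels the pole of $f_0$. If $\delta=0$, there is no pole, because the average gradient vanishes at the limit point. The convergence argument of Appendix A now applies. **Q.E.D.**

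**Proof of Proposition 1.** (i) Lemma 4 covers the mode $\delta=0$. In the other modes, Lemma 3(i) and (ii) show that every singular point with $|z|\ge1$ lies in $\Omega$, and $z=1$ is removable as before.

Steps 1 and 2 and identity (A.6) need only $\epsilon\le\gamma_2c_-/1024$. Uniformly over $\Omega$ and $\delta\ge\delta_2$, we have $u^2\sim\gamma_2\epsilon|q|$ and $\delta/u\to\infty$. Hence $|P|\sim M\delta^2/\gamma_1\to\infty$. By (A.3), unit null vectors $w$ approach eigenvectors of $C$, and by Rouché's theorem every eigenvector is approached. Moreover $\eta\sim\gamma_1\gamma_2a/(M^2\delta^4)\to0$ and $\Lambda\le2\delta$, with $\Lambda\sim2\delta$ when $\delta=\delta_2$. By (A.6),
$$M(|z_0|^2-1)\le(1+o(1))\frac{2\gamma_1\gamma_2a}{M\delta^3}-1,$$
with equality for $\delta=\delta_2$. If $\ell>2\gamma_1\gamma_2\alpha$, all poles of $T^{-1}f_0$ lie in the open unit disc. If $\ell<2\gamma_1\gamma_2\alpha$, some $|z_0|>1$ and Step 4 applies.

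(ii) Let $h=M^{-1/2}$ and $Z^t=(\theta^t,w^t,s^{t-1}/h,d^{t-1}/h,g^{t-1})$ in mode 2. By (4),
$$Z^{t+1}=(I+hD+O(h^2))Z^t+O(h)\,\xi^t,$$
where $D$ is fixed and the coefficient matrices are deterministic. We have $\mathbb E\|\xi^t\|^2\lesssim Y^0+\max_{l\le t}\mathbb E\|Z^l\|^2$. So for $t=O(1/h)$, martingale orthogonality gives
$$\operatorname{Var}Z^t\le O(h)\big(1+\max_{l<t}\operatorname{Var}Z^l\big),$$
and hence $\operatorname{Var}Z^t=O(h)$. Thus $Z^{\lceil t_*/h\rceil}\to e^{t_*D}Z^1$ in probability. The limit solves
$$(\partial+\ell)^2\theta=-\gamma_1(\rho\theta+A^\top w-g^0),\qquad \partial^2w=\gamma_2(A\theta-Cw),\qquad\partial w(0)=0.$$
Its Laplace symbol at $\zeta$ is $T$ with $p=(\zeta+\ell)^2/\gamma_1$ and $q=\zeta^2/\gamma_2$.

Here $R_-$ is of order $\sqrt M$. By Steps 1 and 3, $(z_0-1)/h$ has a subsequential limit $\zeta_0$ with $\operatorname{Re}\zeta_0>0$, and the symbol is singular at $\zeta_0$. If $\theta(\cdot)$ is bounded, then $w(\cdot)$ grows at most linearly and both Laplace transforms converge at $\zeta_0$. As in Step 4, this imposes a nontrivial affine condition on the initial point, since $w^1$ enters with coefficient $-\zeta_0/\gamma_2$. For every other initial point $\theta(\cdot)$ is unbounded, and we choose $t_*>0$ with $\|\theta(t_*)\|>B$. **Q.E.D.**
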